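# The Sample Complexity of Stochastic Convex Optimization with Networked Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Training examples are *networked* when they are built from independent objects that several examples may share. If each object occurs in at most $k$ of the $n$ examples, averages concentrate as they would for $n/k$ independent examples. We show that convex learning does not inherit this guarantee, and we determine its dimension-free rate. For every $k\ge2$, the worst-case sample complexity of Lipschitz stochastic convex optimization is $\Theta(k/\varepsilon^4)$, compared with $\Theta(1/\varepsilon^2)$ for independent data. For smooth losses it is $\Theta(k/\varepsilon^3)$. Both lower bounds hold for all learners and for identically distributed examples. When the examples may have different marginals, we determine the minimax risk of every individual network with bounded $k$, up to a constant factor. When they have the same marginal, the best rate among networks with matching number $\nu\le\log_2 n$ is $\Theta(n^{-(1-2^{-\nu})/2})$. The lower bounds come from a reflection that preserves all training losses but changes the risk.

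## 1 Introduction

Stochastic Convex Optimization (SCO) is the task of minimizing the expectation of a convex loss from a sample. For Lipschitz losses on a Euclidean ball, $n$ independent examples give excess risk $\Theta(n^{-1/2})$ in any dimension (Nemirovski & Yudin, 1983). This rate is attained even though empirical risks need not converge uniformly (Shalev-Shwartz et al., 2009).

In many applications the examples overlap. Ranked pairs share documents, ratings share users, and neighborhoods in a graph share nodes. Wang et al. (2017) model such data by a hypergraph whose vertices are independent objects and whose edges are examples. Suppose that each object occurs in at most $k$ examples and each example contains at most $r$ objects. Their bounds have effective sample size at least $n/k$, but involve covering numbers and therefore the dimension.

Two standard approaches give dimension-free bounds. One discards examples until the rest are independent, and the other uses stability under graph dependence (Zhang et al., 2019). Both give $O(\sqrt{kr/n})$, which is vacuous for $r\ge n/k$. The evident lower bound, obtained by duplicating examples, is only $\Omega(\sqrt{k/n})$. To our knowledge, the following question has remained open:

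> *How many networked examples does stochastic convex optimization need in arbitrary dimension?*

We answer it with matching upper and lower bounds (Table 1).

**Table 1.** Expected excess risk, up to constant factors. Here $D$ is the largest number of examples that meet one example, and $\nu$ is the largest number of pairwise disjoint examples. The last three rows assume identical marginals.

| Networks | Earlier dimension-free bound | Minimax rate | Result |
|---|---|---|---|
| Any fixed network with $k=O(1)$ | $\sqrt{D/n}$ | $\kappa(G)$, see Definition 1 | Theorem 1 |
| Worst case given $n,k,r$ | $\sqrt{kr/n}$ | $\sqrt{k/n}\,\min\{r,n/k\}^{1/4}$ | Corollary 1 |
| Worst case given $n,k$ | vacuous | $(k/n)^{1/4}$ | Corollary 2 |
| Best case given $n$ and $\nu\le\log_2n$ | $\nu^{-1/2}$ | $n^{-(1-2^{-\nu})/2}$ | Corollary 3 |
| Worst case given $n,k$; $\beta$-smooth | vacuous | $\min\{(\beta k/n)^{1/3},(k/n)^{1/4}\}$ | Theorem 4 |

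Specifically, neither of the two earlier rates is the correct one. The dependence on $r$ improves from $r^{1/2}$ to $r^{1/4}$ and stops growing at $r=n/k$, so learning is possible even when every two examples overlap. However, the remaining factor cannot be removed. Allowing each object to occur in just two examples already squares the sample complexity.

Technically, the upper bounds compare a regularized minimizer with the minimizer of a conditional expectation of its objective. For the lower bounds, we construct losses for which every sample leaves a direction unobserved. After a random rotation, no learner can make use of that direction, while every point orthogonal to it has large risk.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. The restriction of a vector $w$ to an index set $J$ is $w_J$.

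### 2.1 Problem Setting

A *network* $G$ consists of a finite set $V$ of objects and nonempty edges $e_1,\dots,e_n\subseteq V$. Edges may repeat. The network is *read-$k$* if every object lies in at most $k$ edges. Let
$$N_i=\{j\in[n]:e_j\cap e_i\ne\emptyset\},$$
which includes $i$.

The *matching number* $\nu(G)$ is the largest number of pairwise disjoint edges. A *fractional matching* is a vector $q\ge0$ with $\sum_{j:v\in e_j}q_j\le1$ for all $v$. The largest possible value of $\sum_jq_j$ is denoted by $\nu^*(G)$. A read-$k$ network has $\nu^*(G)\ge n/k$.

One network will be used repeatedly. The objects of $\mathcal K_c$ are the subsets of $[c]$ of size one or two, and its $i$-th edge consists of the subsets containing $i$. It is read-2, it has $c$ edges of size $c$, and any two of its edges intersect.

**Assumption 1 (Instances).** An instance on $G$ consists of independent random variables $(\xi_v)_{v\in V}$ and measurable losses $f_i(\theta)=f_i(\theta;\xi_{e_i})$. Each $f_i$ is convex and 1-Lipschitz on $\mathbb R^d$, and $\mathbb E|f_i(0)|<\infty$.

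An instance is *homogeneous* if the random functions $f_1,\dots,f_n$ have the same law. General instances also cover, for example, neighborhoods of different shapes in an irregular graph.

### 2.2 Risk

Define
$$F_i(\theta)=\mathbb Ef_i(\theta),\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad \theta^*\in\arg\min_{\mathbb B}F .$$
A learner is a measurable, possibly randomized rule. It knows $G$, observes the functions $f_1,\dots,f_n$ in full, and returns $\hat\theta\in\mathbb B$. The dimension-free minimax risk is
$$\mathcal R(G)=\sup_d\ \inf_{\text{learners}}\ \sup_{\text{instances}}\ \big(\mathbb EF(\hat\theta)-F(\theta^*)\big).$$
Restricting to homogeneous instances defines $\mathcal R_{\rm hom}(G)\le\mathcal R(G)$.

## 3 Methods

### 3.1 Weighted Regularized Minimization

For $w\in[0,1]^n$ and $\lambda>0$, the first algorithm is
$$\mathcal A^{\rm reg}:\qquad \hat\theta=\arg\min_{\theta\in\mathbb B}\ \frac1n\sum_{j=1}^nw_jf_j(\theta)+\frac\lambda2\|\theta\|^2 .$$
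The weights allow it to discount examples that overlap many others.

### 3.2 Localization over Disjoint Subnetworks

Let $G_1,\dots,G_s$ be nonempty subfamilies of edges such that edges in different subfamilies are disjoint. Let $q^{(t)}$ be a maximum fractional matching of $G_t$, with total weight $m_t=\nu^*(G_t)$. Starting from $\theta_0=0$, the second algorithm computes
$$\mathcal A^{\rm loc}:\qquad \theta_t=\arg\min_{\theta\in\mathbb B}\ \frac1{m_t}\sum_{j\in G_t}q^{(t)}_jf_j(\theta)+\frac{\lambda_t}2\|\theta-\theta_{t-1}\|^2$$
and returns $\theta_s$. It combines the weights of Wang et al. (2017) with the iterative localization of Feldman et al. (2020).

## 4 Theoretical Results

All proofs are in the appendices. We begin with the quantity that governs a fixed network.

**Definition 1 (Overlap complexity).** Let
$$\Psi(w)=\frac1{n^2}\sum_{i=1}^n\|w_{N_i}\|,\qquad \kappa(G)=\min_{w\in[0,1]^n}\Big\{\frac1n\sum_{j=1}^n(1-w_j)+\sqrt{\Psi(w)}\Big\}.$$

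The first term charges for discarded weight, and the second for the overlap that remains. We always have $0<\kappa(G)\le1$.

**Remark.** If $|N_i|=D$ for every $i$, then
$$\kappa(G)=D^{1/4}/\sqrt n. \tag{1}$$
Indeed, $w=\mathbf 1$ attains this value. If $w$ has mean $\bar w$, Cauchy–Schwarz gives $\Psi(w)\ge\bar w\sqrt D/n$. The reverse inequality then follows from $1-\bar w+a\sqrt{\bar w}\ge a$ for $a\in[0,1]$.

### 4.1 General Case

**Theorem 1 (Minimax risk of a fixed network).** Every read-$k$ network satisfies
$$\tfrac13\,\kappa(G)\le\mathcal R(G)\le2k^{1/4}\kappa(G).$$
The upper bound is attained by $\mathcal A^{\rm reg}$.

For bounded $k$, this determines the risk of every network. The next result shows that the factor $k^{1/4}$ is also correct in the worst case.

**Corollary 1 (Worst case given $n,k,r$).** Let $2\le k\le n$ and $r\ge1$ be integers, and put $\rho=\sqrt{k/n}\,\min\{r,n/k\}^{1/4}$. Over read-$k$ networks with $n$ edges of size at most $r$,
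$$\rho/21\le\sup_G\mathcal R(G)\le2\rho .$$

### 4.2 Homogeneous Case

With identical marginals, one part of a network can correct an estimate obtained from another part.

**Theorem 2 (Learning guarantee of $\mathcal A^{\rm loc}$).** There are $\lambda_1,\dots,\lambda_s$, depending only on $m_1,\dots,m_s$, such that every homogeneous instance satisfies
$$\mathbb EF(\theta_s)-F(\theta^*)\le2\prod_{t=1}^sm_t^{-2^{-t-1}} .$$
In particular, $\mathcal R_{\rm hom}(G)\le2\,\nu^*(G)^{-1/4}$.

The matching number limits how far any learner can take this improvement.

**Theorem 3 (Lower bound from the matching number).** Every network with $n$ edges and matching number $\nu$ satisfies
$$\mathcal R_{\rm hom}(G)\ge\tfrac13\,n^{-(1-2^{-\nu})/2}.$$

**Remark.** The hard instances in Theorems 1 and 3 are noiseless multi-output regression problems, with losses $\|A_i\theta-A_i\theta^*\|$. The lower bounds still hold if the learner also observes the matrices, the responses, and all the variables $\xi_v$.

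**Corollary 2 (Worst case given $n,k$).** For $2\le k\le n$, over read-$k$ networks with $n$ edges,
$$\tfrac15(k/n)^{1/4}\le\sup_G\mathcal R_{\rm hom}(G)\le\sup_G\mathcal R(G)\le2(k/n)^{1/4}.$$

Hence the sample complexity is $\Theta(k/\varepsilon^4)$ in both models.

**Corollary 3 (Best case given $n,\nu$).** Let $1\le\nu\le\log_2n$. Over networks with $n$ edges and matching number $\nu$,
$$\tfrac13\,n^{-(1-2^{-\nu})/2}\le\inf_G\mathcal R_{\rm hom}(G)\le8\,n^{-(1-2^{-\nu})/2}.$$
The upper bound is attained by a read-2 network.

The exponents for $\nu=1,2,3,\dots$ are $1/4,\,3/8,\,7/16,\dots$. In particular, the independent-sample rate $O(n^{-1/2})$ requires $\nu\ge\log_2\log_2n-O(1)$, and this suffices for suitable networks.

### 4.3 Smooth Case

Smoothness improves the worst-case exponent but does not restore $1/2$.

**Theorem 4 (Smooth losses).** Let $2\le k\le n$ and $\beta\ge1$, and require every loss to have a $\beta$-Lipschitz gradient. Put
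$$\rho_\beta=\min\{(\beta k/n)^{1/3},\,(k/n)^{1/4}\}.$$
The worst minimax risk over read-$k$ networks with $n$ edges lies between $\rho_\beta/50$ and $3\rho_\beta$. This holds for both general and homogeneous instances.

### 4.4 Comparison and Discussion

- **Fractional matchings.** We have $\nu^*(\mathcal K_n)\ge n/2$, but $\mathcal R_{\rm hom}(\mathcal K_n)\ge n^{-1/4}/3$. Thus the $(\nu^*)^{-1/2}$ rate obtained through covering numbers has no dimension-free counterpart for SCO.
- **Discarding examples.** Keeping only disjoint edges of $\mathcal K_n$ leaves a single example. In contrast, $\mathcal A^{\rm reg}$ has excess risk $O(n^{-1/4})$ on this network.
- **Chromatic bounds.** Take the rows and columns of an $(n/2)\times(n/2)$ array of objects as edges. The dependency graph has chromatic number $\chi=2$, yet (1) and Theorem 1 give $\mathcal R(G)=\Theta(n^{-1/4})$. So no bound of order $\sqrt{\chi/n}$ holds for general instances.
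- **General versus homogeneous instances.** On two disjoint copies of $\mathcal K_{n/2}$, we obtain $\mathcal R=\Theta(n^{-1/4})$ and $\mathcal R_{\rm hom}=\Theta(n^{-3/8})$.

### 4.5 Proof Sketch

*Step 1: General techniques (Appendix A).* Lemma 1 bounds the distance between an empirical minimizer and its population version using subgradients at a single point. Lemma 2 shows that if every training loss is constant along a direction $u$, then no learner does better in the worst case than the best point of $u^\perp$.

*Step 2: Application to networks (Appendix B).* For the upper bounds, we apply Lemma 1 conditionally, either on the objects outside one edge or on the earlier stages of localization. For the lower bound in Theorem 1, each possible example has its own coordinate and penalizes the coordinates of examples that contradict it. Training examples never contradict one another, but a fresh example usually contradicts all its neighbors. Theorem 3 extends this to a chain of coordinates indexed by matchings. The chain ends at level $\nu$.

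## 5 Related Work

**Dependent examples.** Janson (2004) introduced concentration bounds based on fractional colorings, and Usunier et al. (2005) derived Rademacher bounds from them. Zhang & Amini (2022) survey this area. Sharper concentration for shared objects follows from the inequality of Finner (1992); see also Gavinsky et al. (2015). Wang et al. (2017, 2018) analyze weighted risk minimization through covering numbers. Zhang et al. (2019) prove stability bounds for dependency graphs. Chen et al. (2026) obtain optimal VC rates under the different assumption of Dobrushin dependence.

**Convex learning.** Stability of regularized minimization is due to Bousquet & Elisseeff (2002). Shalev-Shwartz et al. (2009) and Feldman (2016) separate SCO from uniform convergence, and our norm penalties are related to the former construction. Amir et al. (2021) prove an $\varepsilon^{-4}$ lower bound on the number of iterations of full-batch methods. Exponents that approach their limit geometrically arise when the number of oracle rounds is restricted (Duchi et al., 2018). Our learners have unrestricted access to the losses.

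**Techniques.** Lemma 1 adapts a standard subgradient comparison for regularized minimizers (see Steinwart & Christmann, 2008). Lemma 2 is an invariance argument, related to the span lower bounds of Warmuth & Vishwanathan (2005). Chains of coordinates and random rotations are familiar from oracle lower bounds (Nesterov, 2004; Woodworth & Srebro, 2016). The new constructions here make the unobserved direction arise from the overlaps in the sample.

## 6 Conclusion

We have determined the worst-case dimension-free sample complexity of SCO with networked examples. It is $\Theta(k/\varepsilon^4)$ for Lipschitz losses and $\Theta(k/\varepsilon^3)$ for losses with constant smoothness.

Some finer questions remain. For an individual network with unbounded $k$, Theorem 1 leaves a factor $k^{1/4}$. We have not characterized $\mathcal R_{\rm hom}$ for every individual network. Our hard instances have dimension at least exponential in the edge size, so the rates under a polynomial dimension constraint are also open.

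## A General Techniques

### A.1 Perturbation of a regularized minimizer

We use the following standard fact (Rockafellar & Wets, 1982). If $f$ is an integrable random convex 1-Lipschitz function on $\mathbb R^d$, then every element of $\partial(\mathbb Ef)(\theta)$ equals $\mathbb Eg$ for some measurable selection $g\in\partial f(\theta)$.

**Lemma 1 (Perturbation).** Let $p\in[0,\infty)^n$, and let $q$ be a fractional matching that is positive wherever $p$ is. Let $\Omega:\mathbb R^d\to\mathbb R$ be deterministic and $\lambda$-strongly convex. Define
$$\hat\theta=\arg\min_{\mathbb B}\Big(\sum_jp_jf_j+\Omega\Big),\qquad \bar\theta=\arg\min_{\mathbb B}\Big(\sum_jp_jF_j+\Omega\Big).$$
There are subgradients $g_j=g_j(\xi_{e_j})\in\partial f_j(\bar\theta)$ such that $\zeta=\sum_jp_j(g_j-\mathbb Eg_j)$ satisfies
$$\lambda\|\hat\theta-\bar\theta\|\le\|\zeta\|,\qquad \mathbb E\|\zeta\|^2\le\sum_{j:p_j>0}\frac{p_j^2}{q_j}.$$

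*Proof.* Omit the indices with $p_j=0$. Let $\Omega_{\mathbb B}$ equal $\Omega$ on $\mathbb B$ and $+\infty$ elsewhere. By the optimality of $\bar\theta$, the sum rule and the fact above, we can choose the $g_j$ so that
$$-\sum_jp_j\mathbb Eg_j\in\partial\Omega_{\mathbb B}(\bar\theta).$$
The function $\sum_jp_jf_j+\Omega_{\mathbb B}$ then has subgradient $\zeta$ at $\bar\theta$ and subgradient $0$ at $\hat\theta$. Strong convexity gives $\lambda\|\bar\theta-\hat\theta\|^2\le\langle\zeta,\bar\theta-\hat\theta\rangle$, which proves the first inequality.

For the second, order the objects and put
$$M_{jv}=\mathbb E[g_j\mid\xi_{\le v}]-\mathbb E[g_j\mid\xi_{<v}].$$
By independence, $M_{jv}=0$ unless $v\in e_j$. Differences belonging to distinct objects are orthogonal in $L^2$. Hence, by Cauchy–Schwarz,
$$\mathbb E\|\zeta\|^2=\sum_v\mathbb E\Big\|\sum_{j:v\in e_j}p_jM_{jv}\Big\|^2\le\sum_v\Big(\sum_{j:v\in e_j}q_j\Big)\sum_{j}\frac{p_j^2}{q_j}\,\mathbb E\|M_{jv}\|^2 .$$
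The sum in parentheses is at most one. Also $\sum_v\mathbb E\|M_{jv}\|^2=\mathbb E\|g_j-\mathbb Eg_j\|^2\le1$. ∎

### A.2 A reflection principle

**Lemma 2 (Reflection).** Fix an instance whose objects take finitely many values. Suppose that for every value of $\xi$ there is a vector $u=u(\xi)\neq0$ such that:

1. $f_i(\theta+tu)=f_i(\theta)$ for all $i\in[n]$, $\theta\in\mathbb R^d$ and $t\in\mathbb R$;
2. $F(\theta)-F(\theta^*)\ge\varepsilon$ for all $\theta\in\mathbb B\cap u^\perp$.

Then for every learner there is an orthogonal matrix $U$ such that its expected excess risk on the instance $(f_i\circ U)_i$ is at least $\varepsilon$.

*Proof.* Draw $U$ from Haar measure on the orthogonal group, independently of everything else. The rotated instance has risk $F\circ U$, whose minimum over $\mathbb B$ is $F(\theta^*)$.

Condition on $\xi$ and on the learner's random seed, and write $\hat\theta(U)$ for the output. Let $R=I-2uu^\top/\|u\|^2$. Condition 1 gives $f_i\circ R=f_i$. The matrices $U$ and $RU$ therefore produce the same observations, so $\hat\theta(RU)=\hat\theta(U)$. Since $RU$ is also Haar distributed, convexity gives
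$$\mathbb E_UF\big(U\hat\theta(U)\big)=\mathbb E_U\frac{F(U\hat\theta(U))+F(RU\hat\theta(U))}2\ge\mathbb E_UF\Big(\frac{I+R}2\,U\hat\theta(U)\Big).$$
The matrix $(I+R)/2$ is the orthogonal projection onto $u^\perp$. By condition 2, the right side is at least $F(\theta^*)+\varepsilon$. Now average over $\xi$ and the seed, and choose a $U$ whose expected excess risk is at least the average. ∎

Rotation preserves homogeneity, Lipschitz constants and smoothness. The proof conditions on $\xi$, so it allows the learner to observe $\xi$.

Suppose that $f_i(\theta)=\|A_i(\theta-\theta^\circ)\|$ with $A_iu=0$. Then $A_iR=A_i$, so the learner may also observe $A_iU$ and $A_i\theta^\circ$. This justifies the remark after Theorem 3.

## B SCO with Networked Examples

### B.1 Proof of Theorem 1

#### B.1.1 The upper bound

Fix $w\in[0,1]^n$ and let $\hat\theta$ be the output of $\mathcal A^{\rm reg}$. Fix $i$ and condition on $\xi_{V\setminus e_i}$. The losses with $j\notin N_i$ become deterministic, and we absorb their weighted sum into the regularizer. The other losses form an instance on the edges $e_j\cap e_i$, $j\in N_i$, for which $q_j=1/k$ is a fractional matching.

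Apply Lemma 1 conditionally, with $p_j=w_j/n$. It provides a point $\bar\theta_i$, depending only on $\xi_{V\setminus e_i}$, such that
$$\mathbb E\|\hat\theta-\bar\theta_i\|\le\frac{\sqrt k\,\|w_{N_i}\|}{\lambda n}.$$
Since $\bar\theta_i$ is independent of $f_i$, we have $\mathbb EF_i(\bar\theta_i)=\mathbb Ef_i(\bar\theta_i)$. The function $F_i-f_i$ is 2-Lipschitz and $w_i\le1$, so
$$\frac1n\sum_iw_i\,\mathbb E\big[F_i(\hat\theta)-f_i(\hat\theta)\big]\le\frac{2\sqrt k\,\Psi(w)}\lambda .$$
Comparing the objective of $\mathcal A^{\rm reg}$ at $\hat\theta$ and at $\theta^*$ gives
$$\frac1n\sum_iw_i\,\mathbb E\big[f_i(\hat\theta)-F_i(\theta^*)\big]\le\frac\lambda2 .$$
For the discarded weight we use $F_i(\hat\theta)-F_i(\theta^*)\le2$. Adding the three contributions,
$$\mathbb EF(\hat\theta)-F(\theta^*)\le\frac2n\sum_i(1-w_i)+\frac\lambda2+\frac{2\sqrt k\,\Psi(w)}\lambda .$$
With $\lambda=2k^{1/4}\sqrt{\Psi(w)}$, the last two terms sum to $2k^{1/4}\sqrt{\Psi(w)}$. Taking $w$ to attain $\kappa(G)$ proves the bound. If this $w$ is zero, then $\kappa(G)=1$ and any output satisfies the bound. ∎

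#### B.1.2 A dual certificate

**Lemma 3.** Write $\kappa=\kappa(G)$. There is $a\in[0,1]^n$ such that
$$\frac1n\sum_ja_j\ge\frac{3\kappa}4,\qquad \kappa\sum_ja_j|z_j|\le\frac1n\sum_i\|z_{N_i}\|\quad\text{for all }z\in\mathbb R^n .$$

*Proof.* Truncating the coordinates of $w\ge0$ at one cannot increase $\Psi(w)$. Also $\Psi/\kappa\ge\sqrt\Psi-\kappa/4$. Therefore
$$\inf_{w\ge0}\ \max_{a\in[0,1]^n}\Big\{\frac1n\sum_ja_j(1-w_j)+\frac{\Psi(w)}\kappa\Big\}=\inf_{w\ge0}\Big\{\frac1n\sum_j(1-w_j)_++\frac{\Psi(w)}\kappa\Big\}\ge\frac{3\kappa}4 .$$
The first expression in braces is continuous, convex in $w$ and affine in $a$, and $a$ ranges over a compact convex set. By the minimax theorem, a single $a$ makes it at least $3\kappa/4$ for all $w\ge0$.

Taking $w=0$ gives the first claim. Taking $w_j=t|z_j|$ and letting $t\to\infty$ gives the second. ∎

#### B.1.3 The lower bound

*The instance.* Take $a$ from Lemma 3 and let $Q=\lceil144/\kappa^2\rceil$. The objects are uniform on $[Q]$. The parameter space has a coordinate $0$, and a coordinate $(j,x)$ for every $j\in[n]$ and $x\in[Q]^{e_j}$. Let $\theta^\circ$ be the unit vector on coordinate $0$.

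Say that $(i,x)$ and $(j,x')$ *conflict* if $x$ and $x'$ differ on some object of $e_i\cap e_j$. Define the linear map
$$A_{i,x}\,y=\frac1{\sqrt2}\Big(a_iy_0+y_{i,x},\ \ (y_{j,x'})_{(j,x')\text{ conflicts with }(i,x)}\Big).$$
Its rows have disjoint supports and norms at most one, so its operator norm is at most one. Set
$$f_i(\theta)=\|A_{i,\xi_{e_i}}(\theta-\theta^\circ)\|.$$
These losses are convex and 1-Lipschitz, and $\min_{\mathbb B}F=F(\theta^\circ)=0$.

*The unobserved direction.* Fix $\xi$. Put $u_0=1$ and $u_{j,\xi_{e_j}}=-a_j$ for each $j$, with all other coordinates zero. No two of the pairs $(j,\xi_{e_j})$ conflict. Thus $A_{i,\xi_{e_i}}u=0$ for every $i$, which gives condition 1 of Lemma 2.

*The risk on $u^\perp$.* Let $\theta\in\mathbb B\cap u^\perp$. Write $y=\theta-\theta^\circ$ and $z_j=y_{j,\xi_{e_j}}$. Since $\langle y,u\rangle=-1$,
$$|y_0|+\sum_ja_j|z_j|\ge1. \tag{2}$$

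To evaluate $F_i(\theta)$, draw a fresh uniform $x\in[Q]^{e_i}$. We have $\mathbb E\,y_{i,x}^2\le\|\theta\|^2/Q\le1/Q$, so
$$\mathbb E|a_iy_0+y_{i,x}|\ge a_i|y_0|-Q^{-1/2}.$$
For each $j\in N_i$, the pair $(j,\xi_{e_j})$ conflicts with $(i,x)$ with probability at least $1-1/Q\ge3/4$. By Jensen's inequality, the vector of conflicting coordinates of $y$ has expected norm at least $\frac34\|z_{N_i}\|$.

Now use $\sqrt{(s^2+t^2)/2}\ge(s+t)/2$ and average over $i$. Lemma 3 and (2) give
$$2F(\theta)\ge\frac{|y_0|}n\sum_ia_i+\frac3{4n}\sum_i\|z_{N_i}\|-Q^{-1/2}\ge\frac{3\kappa}4\Big(|y_0|+\sum_ja_j|z_j|\Big)-\frac\kappa{12}\ge\frac{2\kappa}3 .$$
Condition 2 of Lemma 2 therefore holds with $\varepsilon=\kappa/3$. ∎

### B.2 Proof of Theorem 2

Let $\bar\theta_0=\theta^*$. For $t\ge1$, let $\bar\theta_t$ minimize $F(\theta)+\frac{\lambda_t}2\|\theta-\theta_{t-1}\|^2$ over $\mathbb B$. Put
$$\delta_0=1,\qquad \delta_t=\frac1{\lambda_t\sqrt{m_t}} .$$

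The objects of $G_t$ are independent of $\theta_{t-1}$, and homogeneity gives $F_j=F$ for all $j$. Apply Lemma 1 conditionally on the earlier stages, with $p=q^{(t)}/m_t$ and $q=q^{(t)}$. This gives $\mathbb E\|\theta_t-\bar\theta_t\|^2\le\delta_t^2$, which also holds for $t=0$.

By the definition of $\bar\theta_t$,
$$F(\bar\theta_t)\le F(\bar\theta_{t-1})+\frac{\lambda_t}2\|\bar\theta_{t-1}-\theta_{t-1}\|^2 .$$
Sum over $t$ and use $F(\theta_s)\le F(\bar\theta_s)+\|\theta_s-\bar\theta_s\|$ to obtain
$$\mathbb EF(\theta_s)-F(\theta^*)\le\delta_s+\sum_{t=1}^s\frac{\delta_{t-1}^2}{2\delta_t\sqrt{m_t}} . \tag{3}$$

It remains to choose the parameters. Let $E=2\prod_{t=1}^sm_t^{-2^{-t-1}}$, and define
$$h_0=2/E,\qquad h_t=h_{t-1}^2/\sqrt{m_t}.$$
Then $h_s=h_0^{2^s}\prod_tm_t^{-2^{s-t-1}}=1$. Choose $\lambda_t$ so that $\delta_t=2^{-t-1}Eh_t$, which is consistent with $\delta_0=1$. The $t$-th summand in (3) now equals $2^{-t}E$, and $\delta_s=2^{-s-1}E$. The total is at most $E$. ∎

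### B.3 Proof of Theorem 3

*Signatures.* Let $r=\max_i|e_i|$ and let $Q$ be a large integer. Give every object a token. Give edge $i$ a further $r-|e_i|$ tokens of its own, stored as extra components of one of its objects. All tokens are independent and uniform on $[Q]$.

Listing the $r$ tokens of edge $i$ in a fixed order gives its *signature* $x_i$. It is a function of $\xi_{e_i}$ and is uniform on $[Q]^r$. Call two signatures *disjoint* if they have no value in common. Intersecting edges share a token, so they never have disjoint signatures. Consequently:

$$X=\{x_1,\dots,x_n\}\text{ contains at most }\nu\text{ pairwise disjoint signatures.}\tag{4}$$

*The instance.* The coordinates are the sets $\tau\subseteq[Q]^r$ of at most $\nu$ pairwise disjoint signatures. Let $\theta^\circ$ be the unit vector on the coordinate $\emptyset$. Put
$$K=n^{2^{-\nu}},\qquad \gamma_t=\Big(\frac{K^{2^t}}{2n}\Big)^{1/2}\le1\quad(0\le t\le\nu).$$

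For a signature $x$, the matrix $A_x$ has one row for each coordinate $\tau$ whose members are all disjoint from $x$:
$$(A_xy)_\tau=\frac{\gamma_{|\tau|}\,y_\tau+y_{\tau\cup\{x\}}}{\sqrt2}.$$
The second term is omitted when $|\tau|=\nu$. No row index contains $x$, so the rows have disjoint supports and the operator norm is at most one. Set
$$f_i(\theta)=\|A_{x_i}(\theta-\theta^\circ)\|.$$
This is a homogeneous instance with $\min_{\mathbb B}F=0$.

*The unobserved direction.* Fix $\xi$, and let $\mathcal T$ be the family of coordinates $\tau\subseteq X$. Define
$$u_\tau=(-1)^{|\tau|}\gamma_0\cdots\gamma_{|\tau|-1}\quad(\tau\in\mathcal T),\qquad u_\tau=0\quad(\tau\notin\mathcal T).$$
In particular, $u_\emptyset=1$.

Take $x\in X$ and a row $\tau$ of $A_x$. If $\tau\notin\mathcal T$, both terms of $(A_xu)_\tau$ vanish. If $\tau\in\mathcal T$, then (4) gives $|\tau|<\nu$ and $\tau\cup\{x\}\in\mathcal T$, so the two terms cancel. Hence $A_xu=0$, and condition 1 of Lemma 2 holds.

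*The risk on $u^\perp$.* Let $\theta\in\mathbb B\cap u^\perp$, and put
$$y=\theta-\theta^\circ,\qquad S=\Big(\sum_{\tau\in\mathcal T}\gamma_{|\tau|}^2\,y_\tau^2\Big)^{1/2}.$$
The family $\mathcal T$ has at most $n^t$ members of size $t$. Since $\langle y,u\rangle=-1$, Cauchy–Schwarz gives
$$1\le S^2\sum_{t=0}^\nu W_t,\qquad W_t=\frac{n^t\gamma_0^2\cdots\gamma_{t-1}^2}{\gamma_t^2}.$$
Here $W_0=2n/K$ and $W_{t+1}/W_t=n\gamma_t^4/\gamma_{t+1}^2=1/2$. Therefore
$$S\ge\tfrac12\sqrt{K/n}. \tag{5}$$

Draw a fresh uniform signature $x$. Let $\mathcal E$ be the event that it is disjoint from every member of $X$. A union bound gives $\mathbb P(\mathcal E)\ge1-nr^2/Q$. On $\mathcal E$, every $\tau\in\mathcal T$ indexes a row of $A_x$, so the triangle inequality yields
$$\sqrt2\,\|A_xy\|\ge S-\Big(\sum_{\tau\in\mathcal T,\ |\tau|<\nu}y_{\tau\cup\{x\}}^2\Big)^{1/2}.$$
For $x\notin X$ and $\tau\subseteq X$, the nonempty set $\tau\cup\{x\}$ determines both $\tau$ and $x$. Hence
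$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\tau\in\mathcal T,\ |\tau|<\nu}y_{\tau\cup\{x\}}^2\Big]\le Q^{-r}\|\theta\|^2\le\frac1Q .$$
Combining these bounds with (5),
$$F(\theta)\ge\frac1{\sqrt2}\Big[\frac12\Big(1-\frac{nr^2}Q\Big)\sqrt{\frac Kn}-\frac1{\sqrt Q}\Big].$$
The right side does not depend on $\xi$ or $\theta$. Because $1/(2\sqrt2)>1/3$, for large $Q$ it is at least
$$\tfrac13\sqrt{K/n}=\tfrac13\,n^{-(1-2^{-\nu})/2}.$$
Lemma 2 completes the proof. ∎

### B.4 Proof of Corollaries 1, 2 and 3

For the first two corollaries, put $b=\lfloor k/2\rfloor\ge k/3$. Repeating each edge of a read-2 network at most $b$ times gives a read-$k$ network. If the copies carry identical losses, they give the learner no new information.

*Proof of Corollary 1.* We have $|N_i|\le\min\{kr,n\}$. Taking $w=\mathbf 1$ gives $\kappa(G)\le\min\{kr,n\}^{1/4}/\sqrt n$, and Theorem 1 gives the upper bound.

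For the lower bound, set
$$n'=\lfloor n/b\rfloor,\qquad c=\min\{r,n'\},\qquad n''=c\lfloor n'/c\rfloor .$$
Then $c\ge\min\{r,n/k\}$ and $n/(4b)\le n''\le3n/k$. By (1) and Theorem 1, the union of $n''/c$ disjoint copies of $\mathcal K_c$ has minimax risk at least $c^{1/4}/(3\sqrt{n''})$.

Repeat each of its edges exactly $b$ times. Add $n-bn''$ singleton edges on new objects, with zero losses. This multiplies the risk function by $bn''/n\ge1/4$. The resulting network satisfies
$$\mathcal R(G)\ge\frac{c^{1/4}}{12}\sqrt{\frac k{3n}}\ge\frac\rho{21}.\qquad∎$$

*Proof of Corollary 2.* The upper bound follows from Corollary 1. For the lower bound, let $n'=\lceil n/b\rceil\le6n/k$. Repeat each edge of $\mathcal K_{n'}$ between $1$ and $b$ times, so that there are $n$ edges in total. Copying losses preserves both homogeneity and the risk function. Theorem 3 applied to $\mathcal K_{n'}$, which has $\nu=1$, gives
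$$\mathcal R_{\rm hom}(G)\ge\tfrac13(n')^{-1/4}\ge\tfrac15(k/n)^{1/4}.\qquad∎$$

*Proof of Corollary 3.* The lower bound is Theorem 3. For the upper bound, take disjoint networks $\mathcal K_{c_1},\dots,\mathcal K_{c_\nu}$ with $c_t=\lfloor2^{-t}n\rfloor$, and enlarge $c_1$ until the total is $n$. Their union is read-2, has matching number $\nu$, and has $m_t\ge2^{-t-2}n$. Apply Theorem 2, using
$$\sum_{t=1}^\nu2^{-t-1}=\frac{1-2^{-\nu}}2,\qquad \sum_{t\ge1}(t+2)2^{-t-1}=2.\qquad∎$$

### B.5 Proof of Theorem 4

*The upper bound.* Corollary 2 already gives $2(k/n)^{1/4}$. For the other term, run $\mathcal A^{\rm reg}$ with $w=\mathbf 1$. Let $\hat\Phi$ be its objective, let $\Phi=F+\frac\lambda2\|\cdot\|^2$, and let $\bar\theta$ minimize $\Phi$ over $\mathbb B$. Put $\Delta=\hat\theta-\bar\theta$.

The losses are differentiable, so Lemma 1 applies with $\zeta=\nabla\hat\Phi(\bar\theta)-\nabla\Phi(\bar\theta)$. It gives $\|\Delta\|\le\|\zeta\|/\lambda$ and $\mathbb E\|\zeta\|^2\le k/n$. By convexity,
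$$\langle\nabla\hat\Phi(\bar\theta),\Delta\rangle\le\hat\Phi(\hat\theta)-\hat\Phi(\bar\theta)\le0.$$
Smoothness of $\Phi$ then yields
$$\Phi(\hat\theta)-\Phi(\bar\theta)\le\|\zeta\|\|\Delta\|+\frac{\beta+\lambda}2\|\Delta\|^2 .$$
Since $F\le\Phi$ and $\Phi(\bar\theta)\le F(\theta^*)+\lambda/2$,
$$\mathbb EF(\hat\theta)-F(\theta^*)\le\frac\lambda2+\frac kn\Big(\frac3{2\lambda}+\frac\beta{2\lambda^2}\Big).$$
Take $\lambda=(\beta k/n)^{1/3}$. Then $\lambda^2\ge k/n$, so the right side is at most $3\lambda$.

*The lower bound.* Let $n'\le6n/k$ be as in the proof of Corollary 2. On $\mathcal K_{n'}$, use the signatures and coordinates of Appendix B.3. Since $\nu=1$, the coordinates are $\emptyset$ and the individual signatures. Put
$$\varepsilon=\min\{(\beta/n')^{1/3},\,(n')^{-1/4}\}.$$

Let $H$ be the Huber function: $H(t)=\beta t^2/2$ for $0\le t\le1/\beta$, and $H(t)=t-1/(2\beta)$ for larger $t$. It satisfies $H(t)\ge\frac12\min\{\beta t^2,t\}$. Give an example with signature $x$ the loss
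$$\frac13\Big[H\big(\|(\theta_{x'})_{x'\text{ disjoint from }x}\|\big)-\varepsilon\theta_\emptyset-\theta_x\Big].$$
This loss is convex, 1-Lipschitz and $\beta$-smooth, and the instance is homogeneous.

Set $u_\emptyset=1$ and $u_x=-\varepsilon$ for $x\in X$, with all other coordinates zero. No two members of $X$ are disjoint, so every training loss is constant along $u$.

Let $\theta\in\mathbb B\cap u^\perp$ and $S=\|\theta_X\|$. Then
$$\theta_\emptyset=\varepsilon\sum_{x\in X}\theta_x\le\varepsilon\sqrt{n'}\,S .$$
A fresh signature $x$ is disjoint from all of $X$ with probability at least $1-n'r^2/Q$, and $\mathbb E|\theta_x|\le Q^{-1/2}$. Hence
$$3\big(F(\theta)-F(\theta^\circ)\big)\ge\varepsilon(1-\theta_\emptyset)+\Big(1-\frac{n'r^2}Q\Big)H(S)-\frac1{\sqrt Q}.$$
If $\theta_\emptyset\le1/2$, the first term is at least $\varepsilon/2$. Otherwise $S\ge1/(2\varepsilon\sqrt{n'})$, and
$$H(S)\ge\min\Big\{\frac\beta{8\varepsilon^2n'},\ \frac1{4\varepsilon\sqrt{n'}}\Big\}\ge\frac\varepsilon8 .$$

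For large $Q$, both cases give $F(\theta)-F(\theta^*)\ge F(\theta)-F(\theta^\circ)\ge\varepsilon/27$. Apply Lemma 2, and repeat edges as in Corollary 2. Since $\varepsilon\ge6^{-1/3}\rho_\beta$, the minimax risk is at least $\rho_\beta/50$. ∎
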